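\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont,enumerate,cite}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ker}{\mathcal{K}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Minimax Rates for Kernel Estimation under Polynomial $\alpha$-Mixing\\
and the Limits of Median-of-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
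\maketitle

\begin{abstract}
Lovas and Tukora recently proved uniform deviation bounds for median-of-means (MoM) kernel estimators from $\alpha$-mixing data, with no assumption on joint densities. We determine the best possible accuracy in this setting when $\alpha(k)=O(k^{-a})$ and a $\beta$-H\"older function is estimated on a cube in $\R^d$. For densities and $a>1$, the minimax rate in the uniform norm is $n^{-\beta/(2\beta+d+d/a)}$, with no logarithmic factor. If a fixed positive fraction of the blocks, less than one half, is corrupted, then $n$ must be replaced by the block size, and the MoM estimator with a suitable kernel is optimal. We prove the corresponding result for regression with $r>1$ moments whenever $1/a+2/r\ne1$. For densities, $a>1$ and uncorrupted data, we also find the minimax rate in every $L^s$ norm. It equals the rate for independent data exactly when $s<a(2+d/\beta)$. For $2a<s<\infty$, the MoM estimator with a fixed number of blocks and any deterministic bandwidth misses this rate by a power of $n$, while one multiscale estimator attains it for all $a>1$ and all $s$. The main tool is a deviation inequality for all cells of a partition that does not depend on the number of cells.
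\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel density estimation and the strong mixing condition both appear in papers published by Rosenblatt in 1956~\cite{Ros1,Ros2}. For independent data, the attainable accuracy has long been known. A $\beta$-H\"older density on $\R^d$ can be estimated over a cube at the rate $n^{-\beta/(2\beta+d)}$ in $L^s$, $s<\infty$, and at the rate $(\log n/n)^{\beta/(2\beta+d)}$ in $L^\infty$, and neither rate can be improved~\cite{Kha,Tsy}.

For dependent data, most results give sufficient conditions for these rates to persist. In the uniform norm one usually assumes fast mixing together with bounds on the joint densities of pairs of observations; see Bosq~\cite{Bosq} and Hansen~\cite{Han}. In $L^2$, summability of the $\alpha$-mixing coefficients is enough~\cite[Chapter~1]{Rio}. In $L^s$, $s\ge2$, Viennet~\cite{Vie} obtained the independent-data rate when the coefficients of absolute regularity are summable against $k^{s-2}$, and Dedecker and Merlev\`ede~\cite{DM} treated weaker coefficients of the same type. For geometric $\alpha$-mixing, general maximal inequalities were recently given by Dedecker, Kroll, Merlev\`ede and Wendler~\cite{DKMW}.

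The closest work is that of Lovas and Tukora~\cite{LT}. Extending a construction of Humbert, Le Bars and Minvielle~\cite{HLM}, they cut an $\alpha$-mixing sample into $K$ consecutive blocks of size $B$ and take the pointwise median of the blockwise kernel estimates. Their bounds for densities and regression functions are uniform on compact sets, tolerate corrupted blocks, and involve only the marginal law and the mixing coefficients. To estimate a density with accuracy $\delta$, they need
\[
B\gtrsim\delta^{-2-d-d(d+3)/\beta}.
\]
They note that this is wasteful and explain how to reduce it when the joint densities are bounded~\cite[Remark~4.3]{LT}. This leaves open what block size is really needed without that assumption, and whether another estimator could do with less. We answer both questions for polynomial mixing rates. To our knowledge, no matching upper and lower bounds in the uniform norm were available in this model, even without corruption.

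\smallskip
For a sequence $(Z_t)$ of random elements, put
\[
\alpha(k)=\sup_j\,\sup\bigl\{|\P(G\cap H)-\P(G)\P(H)|:\ G\in\sigma(Z_t:t\le j),\ H\in\sigma(Z_t:t\ge j+k)\bigr\}.
\]
Throughout, $A,a>0$ are fixed and the observations satisfy
\begin{equation}\label{eq:M}\tag{M}
\text{the $Z_t$ are identically distributed, and $\alpha(k)\le Ak^{-a}$ for all $k\ge1$.}
\end{equation}

We prove the following. Kernels are assumed to have compact support and an integrable Fourier transform; see condition~\eqref{eq:K}.
\begin{itemize}
\item For $1/a+2/r<1$, we bound the deviations of a weighted empirical measure on all cells of a partition at once, where the weights have $r$ moments. The number of cells does not enter the bound (Theorem~\ref{thm:cells}).

\item For regression with $r>1$ moments, a H\"older design density bounded below, and $1/a+2/r\ne1$, we find the minimax rate in the uniform norm. We do so both without corruption and with a fixed fraction of corrupted blocks. The MoM Nadaraya--Watson estimator of~\cite{LT} attains it (Theorem~\ref{thm:reg}).

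\item For densities and $a>1$, we find the minimax rate for uncorrupted data in every $L^s$, $1\le s\le\infty$. It has an elbow at $s=a(2+d/\beta)$ (Theorem~\ref{thm:dens}). With a fixed fraction of corrupted blocks, uniform accuracy $\delta$ needs blocks of size
\[
B\asymp\delta^{-2-(1+1/a)d/\beta}.
\]
This is sufficient for the MoM estimator and necessary for every estimator, whatever the number of blocks (Corollary~\ref{cor:dens}). For $d=\beta=1$, it replaces $\delta^{-7}$ by $\delta^{-3-1/a}$.

\item For $a>1$, $2a<s<\infty$ and fixed $K$, the MoM density estimator is suboptimal in $L^s$ by a power of $n$, for every deterministic bandwidth (Proposition~\ref{prop:single}). This includes the ordinary kernel estimator.
\end{itemize}
Elbows and the failure of a single bandwidth are familiar for classes of inhomogeneous smoothness~\cite{DJKP}. Here the smoothness is homogeneous. Both effects arise because~\eqref{eq:M} allows the sequence to stay for a long time in a small set of unknown location.

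\paragraph{Methods and scope.}
The proof of Theorem~\ref{thm:cells} borrows two devices from Rio's book~\cite[Chapters~1--2]{Rio}: telescoping a convex function of the partial sums, and summing covariances by means of random signs. The new step is a pathwise bound on the variation of the thresholded sums, which turns the resulting estimate into a self-improving one. The lower bounds use rare long sojourns, in the spirit of the counterexamples of Doukhan, Massart and Rio~\cite{DMR}. We do not treat the boundary case $1/a+2/r=1$, or densities with $a\le1$. With corruption and $K\to\infty$, we claim optimality in $L^s$ only for $s>a(2+d/\beta)$.

\section{Main results}\label{sec:main}

For a random variable, $\|\cdot\|_r$ is the moment norm. For a function on $\R^d$, $\|\cdot\|_s$ is the norm of $L^s(D)$, where $D=[0,1]^d$. The constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the statement and on the kernel. They do not depend on $n$, $B$, the bandwidth or, except in Proposition~\ref{prop:single}, on $K$. We use Davydov's inequality~\cite[Appendix~III]{HH}: if $U$ and $V$ are functions of the observations up to time $j$ and from time $j+k$ on, respectively, then
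\begin{equation}\label{eq:dav}
|\cov(U,V)|\le8\,\alpha(k)^{1-1/r_1-1/r_2}\|U\|_{r_1}\|V\|_{r_2},\qquad 1/r_1+1/r_2<1 .
\end{equation}

Let $Z_t=(X_t,Y_t)\in\R^d\times\R$ satisfy~\eqref{eq:M}, with $\|Y_1\|_r\le1$ for some $1<r\le\infty$. Define $b$ and $\gamma$ by
\begin{equation}\label{eq:b}
\frac1b=\frac1a+\frac2r,\qquad \gamma=\frac{1-1/r}{1+1/a}.
\end{equation}
For disjoint Borel sets $Q_1,\ldots,Q_N\subset\R^d$, write
\[
W_t(j)=Y_t\ind_{\{X_t\in Q_j\}},\qquad S_k(j)=\sum_{t=1}^k\bigl(W_t(j)-\E W_t(j)\bigr).
\]

\begin{theorem}\label{thm:cells}
Suppose that $b>1$ and that $\P(X_1\in Q_j)\le p$ for every $j$. Then for all $n\ge1$ and $\lambda>0$,
\[
\sum_{j=1}^N\E\bigl(|S_n(j)|-\lambda\bigr)_+^2\le Cn\Bigl(\frac{np+\lambda}{\lambda^2}\Bigr)^{b-1},
\]
where $C$ depends only on $A$, $a$ and $r$.
\end{theorem}

\begin{proof}
Note that $b>1$ means $a(1-2/r)>1$; in particular $r>2$. Put
\[
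\tau(\lambda)=\frac{np+\lambda}{\lambda^2},\qquad
G(\lambda)=\frac1n\max_{k\le n}\sum_j\E\bigl(|S_k(j)|-\lambda\bigr)_+^2 .
\]
We have $\tau(\lambda/2)\le4\tau(\lambda)$ and $(|y_1-y_2|-\lambda)_+^2\le2\sum_{i=1,2}(|y_i|-\lambda/2)_+^2$. Splitting $Y_t$ into its positive and negative parts, we may therefore assume $Y_t\ge0$. Let $m_j=\E W_1(j)\ge0$ and $\xi_t(j)=W_t(j)-m_j$. Since the sets $Q_j$ are disjoint, $\sum_j|\xi_t(j)|\le Y_t+1$.

\emph{Step 1 (telescoping).} Let $\chi(y)=\operatorname{sign}(y)(|y|-\lambda)_+$, and define
\[
T_u(j)=\chi(S_u(j))-\chi(S_{u-1}(j)),\qquad R_u=\sum_j|T_u(j)| .
\]
The function $\chi$ is nondecreasing and $1$-Lipschitz, so $R_u\le Y_u+1$ and $\|R_u\|_r\le2$. The function $\chi^2$ is convex with derivative $2\chi$. Hence
\[
\chi^2(S_t(j))-\chi^2(S_{t-1}(j))\le2\chi(S_t(j))\,\xi_t(j)=2\sum_{u=1}^tT_u(j)\,\xi_t(j).
\]
Summing over $t$ and $j$, and writing $\langle\cdot,\cdot\rangle$ for the scalar product of $\R^N$, we get
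\begin{equation}\label{eq:tele}
\sum_j\E\bigl(|S_k(j)|-\lambda\bigr)_+^2\le2\sum_{1\le u\le t\le k}\E\langle T_u,\xi_t\rangle .
\end{equation}

\emph{Step 2 (two bounds for each term).} Let $t>u$. Averaging over all $\eps\in\{-1,1\}^N$ gives
\[
\E\langle T_u,\xi_t\rangle=\sum_j\cov\bigl(T_u(j),W_t(j)\bigr)
=2^{-N}\sum_\eps\cov\bigl(\langle\eps,T_u\rangle,\langle\eps,W_t\rangle\bigr).
\]
Here $|\langle\eps,T_u\rangle|\le R_u$ and $|\langle\eps,W_t\rangle|\le Y_t$. By~\eqref{eq:dav},
\[
\E\langle T_u,\xi_t\rangle\lesssim(t-u)^{-a(1-2/r)}.
\]
For the second bound, define $v_u\in[0,4]$ by $\E R_u=v_u^{1-1/r}$. H\"older's inequality and interpolation between $L^1$ and $L^r$, with $\theta=(1-2/r)/(1-1/r)$, give for all $t\ge u$
\[
\E\langle T_u,\xi_t\rangle\le\E[R_u(Y_t+1)]\le2\|R_u\|_{1/(1-1/r)}
\le2(\E R_u)^\theta\|R_u\|_r^{1-\theta}\le4v_u^{1-2/r}.
\]
Use the second bound for $t-u\le v_u^{-1/a}$ and the first for larger lags. Since $a(1-2/r)>1$, the sum over $t$ is $\lesssim v_u^{1-2/r-1/a}=(\E R_u)^e$, where $e=(1-1/b)/(1-1/r)\in(0,1)$. By~\eqref{eq:tele} and concavity,
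\begin{equation}\label{eq:GR}
G(\lambda)\lesssim\bar R^{\,e},\qquad \bar R:=\frac1n\sum_{u=1}^n\E R_u\le2 .
\end{equation}

\emph{Step 3 (the variation of the thresholded sums).} The total variation of a path equals its net increment plus twice its downward variation. A downward step of $S(j)$ has size at most $m_j$. Also, $T_u(j)=0$ unless $|S_u(j)|$ or $|S_{u-1}(j)|$ exceeds $\lambda$. Therefore
\[
\sum_{u=1}^n|T_u(j)|\le|\chi(S_n(j))|+4m_j\sum_{u=1}^n\ind_{\{|S_u(j)|>\lambda\}} .
\]
As $|\chi(y)|\le(|y|-\lambda/2)_+^2/(2\lambda)$, we have $\sum_j\E|\chi(S_n(j))|\le nG(\lambda/2)/(2\lambda)$. For fixed $u$, put $P_j=\P(|S_u(j)|>\lambda)\in[0,1]$. By the inequalities of H\"older and Markov,
\[
\sum_jm_jP_j=\E\Bigl[Y_1\sum_jP_j\ind_{\{X_1\in Q_j\}}\Bigr]
\le\Bigl(p\sum_jP_j\Bigr)^{1-1/r}\le\Bigl(\frac{4np\,G(\lambda/2)}{\lambda^2}\Bigr)^{1-1/r}.
\]
With $z=\tau(\lambda)G(\lambda/2)$ we obtain $\bar R\lesssim z+z^{1-1/r}$. Since also $\bar R\le2$, it follows that $\bar R\lesssim\min\{1,z\}^{1-1/r}$. Now~\eqref{eq:GR} yields
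\begin{equation}\label{eq:rec}
G(\lambda)\le C_1\min\bigl\{1,\ \tau(\lambda)G(\lambda/2)\bigr\}^{1-1/b},\qquad\lambda>0,
\end{equation}
with $C_1=C_1(A,a,r)$.

\emph{Step 4 (self-improvement).} Fix $\lambda_0>0$ and let $\Gamma=\sup_{0<\lambda\le\lambda_0}G(\lambda)/\tau(\lambda)^{b-1}$. This is finite, because $G\le C_1$ and $\tau$ is positive and decreasing. For $\lambda\le\lambda_0$ we have $\tau(\lambda)G(\lambda/2)\le4^{b-1}\Gamma\tau(\lambda)^b$. So~\eqref{eq:rec} gives $\Gamma\le C_1(4^{b-1}\Gamma)^{1-1/b}$, that is, $\Gamma\le C_1^b4^{(b-1)^2}$. This bound does not depend on $\lambda_0$.
\end{proof}

\begin{remark}[Comparison with the union bound]
For bounded weights and $a>1$, Theorem~\ref{thm:cells} implies
\[
\sum_j\P\bigl(|S_n(j)|\ge2\lambda\bigr)\lesssim\frac1p\Bigl(\frac{np}{\lambda^2}\Bigr)^a+\frac n{\lambda^{1+a}} .
\]
The Fuk--Nagaev inequality~\cite[Chapter~6]{Rio} has a term of order $n\lambda^{-1-a}$ for a single sum, and a union bound multiplies it by $N$. Here this term appears only once.
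\end{remark}

For $b<1$, a reduction to one scalar sum suffices. The exponent in the next lemma is the one in Rio's Marcinkiewicz--Zygmund laws~\cite[Chapter~3]{Rio}; we include a short proof.

\begin{lemma}\label{lem:slow}
If $b<1$, then $\E\max_j|S_n(j)|\lesssim n^{1-\gamma}$, uniformly in $Q_1,\ldots,Q_N$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\max_j|S_n(j)|\le2^{-N}\sum_\eps|\langle\eps,S_n\rangle|$. So it is enough to bound $\E|\sum_t(V_t-\E V_t)|$ for $V_t=\langle\eps,W_t\rangle$, where $\|V_t\|_r\le1$. Put $q=\lceil n^{1/(1+a)}\rceil$ and $\lambda=q^{1+a/r}\asymp n^{1-\gamma}$. If $r\le2$, first truncate $V_t$ at the level $M=q^{a/r}$. This changes the expectation by at most $2nM^{1-r}\le2\lambda$, and afterwards $\E V_t^2\le M^{2-r}$.

Let $\xi_t=V_t-\E V_t$ and $U_t=\xi_1+\cdots+\xi_t$, with $U_t=0$ for $t\le0$. Let $H(0)=0$ and $H'(y)=\max\{-1,\min\{y/\lambda,1\}\}$, so that $H$ is convex and $|y|\le H(y)+\lambda/2$. With $T_u=H'(U_u)-H'(U_{u-1})$,
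\[
\E H(U_n)\le\sum_{t=1}^n\E[H'(U_t)\xi_t]
=\sum_{t=1}^n\Bigl(\E[H'(U_{t-q})\xi_t]+\sum_{k=0}^{q-1}\E[T_{t-k}\xi_t]\Bigr).
\]
By~\eqref{eq:dav}, the first term in the bracket is $\lesssim q^{-a(1-1/r)}\le\lambda/n$. Since $|T_u|\le|\xi_u|/\lambda$ for $u\ge1$, the inner sum is $\lesssim q^{1-a(1-2/r)}/\lambda\le\lambda/n$. For $r\le2$ this follows from the Cauchy--Schwarz inequality, and for $r>2$ from~\eqref{eq:dav} and $a(1-2/r)<1$. Hence $\E|U_n|\lesssim\lambda$.
\end{proof}

\subsection{Kernel averages}

Fix $\beta,L>0$ and let $\ell=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions on $\R^d$ whose partial derivatives of orders $0,\ldots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$. We assume:
\begin{equation}\label{eq:K}\tag{K}
\begin{minipage}{0.84\textwidth}
$\Ker$ is continuous, vanishes outside $[-1,1]^d$, and has an integrable Fourier transform. Its integral is $1$, and its moments of orders $1,\ldots,\ell$ vanish.
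\end{minipage}
\end{equation}
For $\beta\le1$, which is the range considered in~\cite{LT}, products of triangular or Epanechnikov kernels satisfy~\eqref{eq:K}. With $\Ker_h=h^{-d}\Ker(\cdot/h)$, Taylor's formula gives
\begin{equation}\label{eq:bias}
|\Ker_h*g-g|\le C_0Lh^\beta,\qquad g\in\Sigma(\beta,L),
\end{equation}
where $C_0$ depends only on $\Ker$, $\beta$ and $d$.

\begin{corollary}\label{cor:kernel}
Assume~\eqref{eq:K}, let $X_1$ have a density bounded by $L$, and let $0<h\le1$. Let $(Q_j)_{j\in\Z^d}$ be the half-open cubes of the grid $h\Z^d$, and put
\[
\hat g(x)=\frac1n\sum_{t=1}^nY_t\Ker_h(x-X_t),\qquad E_j=\sup_{x\in Q_j}|\hat g(x)-\E\hat g(x)| .
\]
\begin{enumerate}[(i)]
\item If $b>1$, then $\sum_j\P(E_j\ge y)\lesssim h^{-d}(nh^dy^2)^{-b}$ for $0<y\le1$.
\item If $b<1$, then $\E\sup_jE_j\lesssim n^{-\gamma}h^{-d}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\Ker(u)=\int e^{i\omega\cdot u}w(\omega)\,d\omega$ with $w$ integrable. Let $S_n^{\omega,1}$ and $S_n^{\omega,2}$ be the sums $S_n$ formed with the weights $Y_t\cos(\omega\cdot X_t/h)$ and $Y_t\sin(\omega\cdot X_t/h)$. For $x\in Q_j$, only observations in the $3^d$ cubes $Q_{j'}$ with $\|j'-j\|_{\ell^\infty}\le1$ contribute to $\hat g(x)$. Hence
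\[
nh^dE_j\le\sum_{\|j'-j\|_{\ell^\infty}\le1}\int\bigl(|S_n^{\omega,1}(j')|+|S_n^{\omega,2}(j')|\bigr)|w(\omega)|\,d\omega .
\]
Theorem~\ref{thm:cells} and Lemma~\ref{lem:slow} extend to countably many sets by monotone convergence, and (ii) follows at once.

For (i), let $c=2\cdot3^d\int|w|$. Then $nh^dE_j/c$ is at most an average of the variables $|S_n^{\omega,i}(j')|$. Jensen's inequality and Theorem~\ref{thm:cells} with $p=Lh^d$ give
\[
\sum_j\E\bigl(nh^dE_j/c-\lambda\bigr)_+^2\lesssim n\Bigl(\frac{nh^d+\lambda}{\lambda^2}\Bigr)^{b-1}.
\]
Take $\lambda=nh^dy/(2c)$ and apply Markov's inequality.
\end{proof}

\subsection{Sequences with long sojourns}

All our minimax lower bounds use the following construction. It has a prescribed marginal law, but it supplies few independent draws from some components of that law.

\begin{lemma}\label{lem:clock}
Let $q_1,\ldots,q_I\ge1$ be integers, let $\pi_1,\ldots,\pi_I>0$ have sum at most $1/4$, and put $\pi_0=1-\sum_{i\ge1}\pi_i$. To every family of probability measures $\nu=(\nu_0,\ldots,\nu_I)$ one can associate a strictly stationary sequence with marginal law $\sum_{i\ge0}\pi_i\nu_i$, so that the following holds. Here $P^n_\nu$ is the law of $n$ consecutive terms.
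\begin{enumerate}[(i)]
\item $\alpha(k)\le2\sum_{i\ge1:\,q_i>k}\pi_i$ for all $k\ge1$.
\item If $\nu$ and $\nu'$ differ only at one index $i\ge1$, and $q_i\le n$, then
\[
\KL(P^n_{\nu'},P^n_\nu)\le\frac{4n\pi_i}{q_i}\KL(\nu_i',\nu_i),\qquad
\TV(P^n_{\nu'},P^n_\nu)\le\frac{4n\pi_i}{q_i}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\ge1$, let $\rho_i=\pi_i/(1-\sum_{i'>i}\pi_{i'})\le\frac43\pi_i\le\frac13$, and define $\theta_i$ by $(1-\theta_i)^{q_i}=1-\rho_i$. Then $q_i\theta_i\le-\log(1-\rho_i)\le\frac32\rho_i\le2\pi_i$. Put $q_0=\theta_0=1$.

Independently for all $u\in\Z$ and $0\le i\le I$, let an \emph{arrival} of level $i$ occur at time $u$ with probability $\theta_i$. It carries an independent mark with law $\nu_i$, and it is alive at the times $u,\ldots,u+q_i-1$. Let $Z_t$ be the mark of the latest arrival of the highest level alive at time $t$. This sequence is stationary. The highest level alive is $i\ge1$ with probability $\rho_i\prod_{i'>i}(1-\rho_{i'})=\pi_i$, which gives the marginal law.

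(i) Define $(Z_t')_{t\ge k}$ in the same way, ignoring the arrivals at times $u\le0$. It is independent of $(Z_t)_{t\le0}$. It equals $(Z_t)_{t\ge k}$ unless an ignored arrival is alive at time $k$. So $\alpha(k)$ is at most the probability of that event, which is at most $\sum_{q_i>k}q_i\theta_i$.

(ii) The sample is a fixed function of the arrival times and the marks, and the law of the arrival times does not depend on $\nu$. The only marks of level $i$ that matter arrive in $(1-q_i,n]$. Their expected number is at most $2n\theta_i\le4n\pi_i/q_i$. The chain rule and the data processing inequality give the first bound. The second holds because the two samples can be taken equal when there is no such mark.
\end{proof}

\subsection{Adversarial contamination}

As in~\cite{LT}, a sample of size $n=KB$ is cut into $K$ consecutive blocks. An adversary, who sees the sample and may randomize, replaces the contents of at most $n_o$ blocks. We use the lower median, and $\P^*$ and $\E^*$ denote outer probability and outer expectation. The uncorrupted problem is the case $K=1$, $n_o=0$. We fix $0<\kappa<1/2$.

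\begin{lemma}\label{lem:median}
Let $n_o\le\kappa K$. Let $g_l$ be a continuous estimate of a continuous function $g$, computed from the $l$-th block before corruption. Let $\hat g$ be the pointwise median of the same estimates computed after corruption. Then
\[
|\hat g-g|\le\frac{\sum_l|g_l-g|}{(\frac12-\kappa)K},\qquad
\P^*\bigl(\|\hat g-g\|_\infty>\delta\bigr)\le\frac{\max_l\P(\|g_l-g\|_\infty>\delta)}{\frac12-\kappa}.
\]
\end{lemma}

\begin{proof}
At each $x$, at least $K/2$ block values are as far from $g(x)$ as their median is. At least $(\frac12-\kappa)K$ of them come from uncorrupted blocks. This gives the first bound. The second follows by applying Markov's inequality to the number of $l$ with $\|g_l-g\|_\infty>\delta$.
\end{proof}

The next lemma is the usual indistinguishability argument for corrupted batches; compare Qiao and Valiant~\cite{QV}.

\begin{lemma}\label{lem:two}
Let two stationary sequences satisfy~\eqref{eq:M}, and let the laws of their first $B$ terms be at total variation distance at most $\kappa/2$. Suppose that a parameter of the marginal law takes, for these sequences, two values at distance at least $2\delta$. Assume that $n_o\ge\kappa K$ or $K=1$. Then every estimator has error at least $\delta$ with probability at least $1/4$, for some corruption of some sequence that satisfies~\eqref{eq:M} and has one of the two marginal laws.
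\end{lemma}

\begin{proof}
For $K=1$, the two error probabilities add up to at least $1-\kappa/2$. Now let $n_o\ge\kappa K$. Under each hypothesis, take the blocks to be independent copies of the first $B$ terms. This preserves~\eqref{eq:M}: at most one block meets both sides of a time gap, and we may condition on all the others.

Couple the two samples maximally, block by block. The expected number of differing blocks is at most $\kappa K/2\le n_o/2$. So, with probability at least $1/2$, at most $n_o$ blocks differ. On this event the adversary changes the first sample into the second; the second is never changed. The estimator then returns the same value under both hypotheses, so the two error probabilities add up to at least $1/2$.
\end{proof}

A pair of sequences that meets these conditions for some $B$ also meets them for all smaller $B$. In the lower bounds we may therefore assume that $B$ is large.

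\section{Nonparametric regression}\label{sec:reg}

\paragraph{Setting.}
Call $(X_t,Y_t)$ \emph{admissible} if it satisfies~\eqref{eq:M}, $\|Y_1\|_r\le1$, the density $f$ of $X_1$ and the function $m(x)=\E[Y_1\mid X_1=x]$ belong to $\Sigma(\beta,L)$, and $f\ge c_*$ on $D$. Here $c_*>0$ is any constant for which such a density exists. As in~\cite[Section~3]{LT}, the moment assumption is not conditional on $X_1$.

The MoM Nadaraya--Watson estimator is $\hat m=\hat g/\hat f$, where $\hat g(x)$ and $\hat f(x)$ are the medians of the block averages of $Y_t\Ker_h(x-X_t)$ and of $\Ker_h(x-X_t)$. We set $\hat m=0$ where $\hat f=0$. With $b$ and $\gamma$ from~\eqref{eq:b}, let
\[
\varphi(B)=\begin{cases}B^{-\beta/(2\beta+d+d/b)},&b>1,\\ B^{-\gamma\beta/(\beta+d)},&b<1.\end{cases}
\]

\begin{theorem}\label{thm:reg}
Let $a>0$, $1<r\le\infty$ and $b\ne1$.
\begin{enumerate}[(i)]
\item Assume~\eqref{eq:K} and $n_o\le\kappa K$, and take $h=\varphi(B)^{1/\beta}$. For every $\eps>0$ there are $C$ and $B_0$ such that, for all $B\ge B_0$, all $K\ge1$ and all admissible sequences,
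\[
\P^*\bigl(\|\hat m-m\|_\infty>C\varphi(B)\bigr)\le\eps .
\]
\item Assume $n_o\ge\kappa K$ or $K=1$. There is $c>0$, independent of $B$ and $K$, such that every estimator $\bar m$ satisfies
\[
\P\bigl(\|\bar m-m\|_\infty\ge c\varphi(B)\bigr)\ge\tfrac14
\]
for some admissible sequence and some corruption.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The product $mf$ lies in $\Sigma(\beta,L')$ for some $L'=L'(\beta,L,d)$. Apply Corollary~\ref{cor:kernel} to one block, once with the weights $Y_t$ and once with the weights $1$. Let $\lambda\ge1$, and let $B$ be so large that $\lambda h^\beta\le1$. By the choice of $h$, a block average deviates from its mean by more than $\lambda h^\beta$ somewhere on $D$ with probability $\lesssim\lambda^{-2b}$ if $b>1$, and $\lesssim\lambda^{-1}$ if $b<1$.

Choose $\lambda$ large. By~\eqref{eq:bias} and Lemma~\ref{lem:median}, both $\|\hat g-mf\|_\infty$ and $\|\hat f-f\|_\infty$ are $\lesssim\lambda h^\beta$ outside an event of probability at most $\eps$. For large $B$ we then have $\hat f\ge c_*/2$ on $D$, and
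\[
|\hat m-m|\le\frac2{c_*}\bigl(|\hat g-mf|+L|\hat f-f|\bigr).
\]

(ii) Fix an admissible design density $f$. Let $h=\varphi(B)^{1/\beta}$, and let $\Phi\ge0$ be smooth, supported in $(0,1)^d$, with maximum $1$. We use Lemma~\ref{lem:clock} with $I=1$ and a small constant $\eta>0$. In both cases below, $1\le q_1\le B$ and $\pi_1\le1/4$ for large $B$. Also $2\pi_1\le Aq_1^{-a}$, so~\eqref{eq:M} holds.

\emph{The case $b>1$.} Let $Q=[0,h]^d$ and
\[
\pi_1=\int_Qf\asymp h^d,\qquad q_1=\bigl\lfloor(A/(2\pi_1))^{1/a}\bigr\rfloor,\qquad\sigma=\pi_1^{-1/r}.
\]
Under $\nu_0$, $X$ has the density $f$ conditioned on $Q^c$, and $Y=0$. Under $\nu_1$ and $\nu_1'$, $X$ has the density $f$ conditioned on $Q$, and $Y=\pm\sigma$. The conditional mean of $Y$ is $0$ under $\nu_1$ and $\eta h^\beta\Phi(X/h)$ under $\nu_1'$. For small $\eta$ both sequences are admissible, and their regression functions are $\eta h^\beta$ apart. Bounding $\KL$ by $\chi^2$ gives $\KL(\nu_1',\nu_1)\le\eta^2h^{2\beta}/\sigma^2$. Hence
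\[
\KL(P^B_{\nu'},P^B_\nu)\lesssim\eta^2Bh^{2\beta}\pi_1^{1+1/a+2/r}\asymp\eta^2 .
\]

\emph{The case $b<1$.} Let
\[
\pi_1=\eta B^{-a/(1+a)},\qquad q_1=\lfloor B^{1/(1+a)}\rfloor,\qquad\sigma=\pi_1^{-1/r},\qquad
\zeta=\frac{\pi_1}{\int\Phi(x/h)f(x)\,dx},
\]
with $\eta\le A/2$. Then $\zeta\le\sigma\zeta\asymp\eta^{1-1/r}h^\beta$, so $\zeta\le1$ for large $B$. Under $\nu_0$, $X$ has density proportional to $(1-\zeta\Phi(\cdot/h))f$, and $Y=0$. Under $\nu_1$ and $\nu_1'$, $X$ has density proportional to $\Phi(\cdot/h)f$, with $Y=0$ and $Y=\sigma$ respectively. In both sequences the design density is $f$. The regression functions are $0$ and $\sigma\zeta\Phi(\cdot/h)$, so both sequences are admissible for small $\eta$. Moreover $\TV(P^B_{\nu'},P^B_\nu)\le4B\pi_1/q_1\le8\eta$.

In either case, for small $\eta$, the total variation distance is at most $\kappa/2$; in the first case we use Pinsker's inequality. Lemma~\ref{lem:two} completes the proof.
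\end{proof}

\begin{remark}
The exponent $b-1$ in Theorem~\ref{thm:cells} cannot be increased. Otherwise the proof of (i), with the corresponding bandwidth, would give a faster rate than (ii) allows.
\end{remark}

\section{Kernel density estimation}\label{sec:KDE}

\paragraph{Setting.}
In this section $a>1$ and $\Ker$ satisfies~\eqref{eq:K}. A sequence $(X_t)$ is \emph{admissible} if it satisfies~\eqref{eq:M} and has a marginal density $f\in\Sigma(\beta,L)$. Section~\ref{sec:main} applies with $Y_t=1$, $r=\infty$ and $b=a$. Put $s_*=a(2+d/\beta)$ and
\[
\psi_s(n)=\begin{cases}
n^{-\beta/(2\beta+d)},&1\le s<s_*,\\
n^{-\beta/(2\beta+d)}(\log n)^{1/s},&s=s_*,\\
n^{-(\beta+d/s)/(2\beta+d+d/a)},&s_*<s\le\infty.
\end{cases}
\]

\subsection{The minimax rates}

The bias of a kernel estimator obeys the known bound~\eqref{eq:bias}, but its variance may be large at unknown places. We therefore refine the bandwidth step by step, and limit each correction to a size that the smoothness can explain. Comparing estimates across bandwidths is the idea behind Lepski's method~\cite{LMS}, in which the variance is known and the bias is not.

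Let $\hat f_0=0$. For $i\ge1$, let $\hat f_i(x)=n^{-1}\sum_{t=1}^n\Ker_{2^{-i}}(x-X_t)$. With $\delta_i=(1+L+C_0L)2^{-i\beta}$ and $[y]_c=\max\{-c,\min\{y,c\}\}$, define
\begin{equation}\label{eq:multi}
\tilde f=\sum_{i\ge1}\bigl[\hat f_i-\hat f_{i-1}\bigr]_{2\delta_{i-1}} .
\end{equation}
The series converges uniformly. The estimator depends on $\beta$ and $L$, but not on $A$, $a$ or $s$.

\begin{theorem}[Minimax rates in $L^s$]\label{thm:dens}
Let $a>1$ and $1\le s\le\infty$. There are $c,C>0$ such that the following holds for all $n\ge2$ and uncorrupted data.
\begin{enumerate}[(i)]
\item For every admissible sequence, $\E\|\tilde f-f\|_s\le C\psi_s(n)$.
\item For every estimator $\bar f$, there is a strictly stationary admissible sequence such that $\P(\|\bar f-f\|_s\ge c\psi_s(n))\ge1/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I$ and $J$ be the largest integers with $2^{I(2\beta+d+d/a)}\le n$ and $2^{J(2\beta+d)}\le n$. Note that $\beta s_*=a(2\beta+d)$.

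(i) For $i\ge1$, call a cube of the grid $2^{-i}\Z^d$ \emph{bad} if the supremum of $|\hat f_i-\E\hat f_i|$ over it is at least $2^{-i\beta}$. Let $N_i$ be the number of bad cubes of level $i$. By Corollary~\ref{cor:kernel}(i),
\begin{equation}\label{eq:Ni}
\E N_i\lesssim n^{-a}2^{i(\beta s_*+d)}\asymp2^{(i-I)(\beta s_*+d)} .
\end{equation}
Let $i(x)\in\{1,2,\ldots,\infty\}$ be the first level at which $x$ lies in a bad cube. For $0\le i<i(x)$ we have $|\hat f_i(x)-f(x)|\le\delta_i$, by~\eqref{eq:bias} and $f\le L$. So the terms of~\eqref{eq:multi} with $i<i(x)$ are not clipped at $x$, and they telescope. The remaining terms are bounded by a geometric series. Hence
\begin{equation}\label{eq:point}
|\tilde f(x)-f(x)|\lesssim2^{-\beta i(x)} .
\end{equation}

If $s\le s_*$, then~\eqref{eq:Ni} and~\eqref{eq:point} give
\[
\E\|\tilde f-f\|_s^s\lesssim2^{-J\beta s}+\sum_{i\le J}2^{-i(\beta s+d)}\E N_i
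\lesssim2^{-J\beta s}+n^{-a}\sum_{i\le J}2^{i\beta(s_*-s)}\lesssim\psi_s(n)^s,
\]
because $n^{-a}\asymp2^{-J\beta s_*}$.

If $s>s_*$, then~\eqref{eq:point} and the triangle inequality give $\|\tilde f-f\|_s\lesssim\sum_i2^{-i(\beta+d/s)}N_i^{1/s}$. For $s=\infty$ we read $N_i^{1/s}$ as $\ind_{\{N_i\ge1\}}$. Since $N_i$ is an integer, $\E N_i^{1/s}\le\min\{\E N_i,(\E N_i)^{1/s}\}$. Use the first bound for $i\le I$ and the second for $i>I$:
\[
\E\|\tilde f-f\|_s\lesssim2^{-I(\beta+d/s)}
\Bigl(\sum_{i\le I}2^{(i-I)(\beta s_*+d-\beta-d/s)}+\sum_{i>I}2^{-(i-I)\beta(1-s_*/s)}\Bigr).
\]
Both sums are bounded, and $2^{-I(\beta+d/s)}\asymp\psi_s(n)$.

(ii) A lower bound for some sample size holds for all smaller ones, so we may assume that $n$ is large.

\emph{Step 1 (the densities).} Take a smooth, compactly supported density that is a positive constant near the origin, and dilate it. This gives a density $f_*\in\Sigma(\beta,L/2)$ that equals a constant $c_1$ on $[-2,3]^d$, with $0<c_1\le8^{-d}\min\{A,1\}$. For $1\le i\le I$, put
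\[
G_i=[2^{-i},2^{1-i})^d,\qquad\pi_i=c_12^{-id},\qquad q_i=\lfloor2^{id/a}\rfloor\le n .
\]
Let $h_i$ be the largest power of $2$ with $nh_i^{2\beta+d}\le2^{id/a}$. By the definition of $I$, we have $h_i\le2^{-i}$ and $h_I\asymp2^{-I}$. Cut each $G_i$ into cubes of side $h_i$. Let $\mathcal Q$ be the family of all these cubes, and let $x_Q$ and $h_Q$ be the lowest corner and the side of $Q\in\mathcal Q$.

Fix a smooth $\Psi$ supported in $(0,1)^d$, with $\int\Psi=0$ and $\max|\Psi|=1$. Define
\[
f_\omega=f_*+\sum_{Q\in\mathcal Q}\omega_Q\Psi_Q,\qquad
\Psi_Q=\eta h_Q^\beta\,\Psi\Bigl(\frac{\cdot-x_Q}{h_Q}\Bigr),\qquad\omega\in\{0,1\}^{\mathcal Q}.
\]
The bumps have disjoint supports, so at most two of them contribute to any increment. Hence, if the constant $\eta\le c_1/2$ is small, every $f_\omega$ is a density in $\Sigma(\beta,L)$. Also $\int_{G_i}f_\omega=\pi_i$.

\emph{Step 2 (the sequences).} Apply Lemma~\ref{lem:clock}, where $\nu_i$ is $f_\omega$ conditioned on $G_i$, and $\nu_0$ is $f_\omega$ conditioned on the complement of $\bigcup_iG_i$. The marginal density is $f_\omega$. If $q_i>k$, then $2^{-id}<k^{-a}$. Hence $\alpha(k)\le4c_1k^{-a}$, and the sequence is admissible. If $\omega$ and $\omega'$ differ in one cube $Q\subset G_i$, then the laws of the two samples have Kullback--Leibler divergence at most
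\begin{equation}\label{eq:KL}
\frac{4n\pi_i}{q_i}\cdot\frac{2\eta^2h_i^{2\beta+d}}{c_1\pi_i}\le\frac{16\eta^2}{c_1}.
\end{equation}
For small $\eta$, their total variation distance is at most $1/2$. Taking $i=I$ and comparing just two such hypotheses proves the claim for $s=\infty$.

\emph{Step 3 (Assouad's argument).} Let $s<\infty$, and choose $\omega$ uniformly at random. Let $\bar\omega_Q\in\{0,1\}$ minimize the distance from $\bar f$ to $f_*+\bar\omega_Q\Psi_Q$ in $L^s(Q)$. Then
\[
2^s\|\bar f-f_\omega\|_s^s\ge H:=\sum_Q\|\Psi_Q\|_s^s\,\ind_{\{\bar\omega_Q\ne\omega_Q\}} .
\]
By Step~2, $\P(\bar\omega_Q\ne\omega_Q)\ge1/4$ for each $Q$. With $H_{\max}=\sum_Q\|\Psi_Q\|_s^s$, we have $H\le H_{\max}$ and $\E H\ge H_{\max}/4$. So $\P(H\ge H_{\max}/8)\ge1/8$, and the same holds for some fixed $\omega$. Finally,
\[
H_{\max}\asymp\sum_{i=1}^I2^{-id}h_i^{\beta s}
\asymp n^{-\beta s/(2\beta+d)}\sum_{i=1}^I2^{id(s/s_*-1)}\asymp\psi_s(n)^s .
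\]
Indeed, the first term dominates if $s<s_*$, all $I\asymp\log n$ terms are equal if $s=s_*$, and the last term dominates if $s>s_*$.
\end{proof}

We now return to corrupted data. Let $\hat f_{\rm MoM}$ be the estimator of~\cite{HLM,LT}, that is, the pointwise median of the blockwise kernel estimates with one bandwidth $h$. Let $\tilde f_{\rm MoM}$ be the pointwise median of the estimates~\eqref{eq:multi} computed on the blocks.

\begin{corollary}[Corrupted blocks]\label{cor:dens}
Let $a>1$ and $B\ge2$. The following bounds hold with constants independent of $B$ and $K$.
\begin{enumerate}[(i)]
\item Let $n_o\le\kappa K$, and let the sequence be admissible. Then $\E^*\|\tilde f_{\rm MoM}-f\|_s\lesssim\psi_s(B)$ for each $1\le s\le\infty$. Moreover, take $h=B^{-1/(2\beta+d+d/a)}$. For every $\eps>0$ there are $C$ and $B_0$ such that, for $B\ge B_0$,
\[
\P^*\bigl(\|\hat f_{\rm MoM}-f\|_\infty>C\psi_\infty(B)\bigr)\le\eps .
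\]
\item Let $n_o\ge\kappa K$ and $s_*<s\le\infty$. Then every estimator has $L^s$ error at least $c\psi_s(B)$ with probability at least $1/4$, for some admissible sequence and some corruption.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The first claim follows from Lemma~\ref{lem:median}, the triangle inequality and Theorem~\ref{thm:dens}(i). The second follows from Lemma~\ref{lem:median}, \eqref{eq:bias} and Corollary~\ref{cor:kernel}(i), with $y$ a large multiple of $h^\beta$.

(ii) Use the construction in Theorem~\ref{thm:dens}(ii) with $n=B$, and take two hypotheses that differ in one cube of $G_I$. Their densities are at distance $\asymp h_I^{\beta+d/s}\asymp\psi_s(B)$. By~\eqref{eq:KL} and Pinsker's inequality, Lemma~\ref{lem:two} applies when $\eta$ is small.
\end{proof}

\begin{remark}[Choice of the block size]
Theorem~2.6 and Corollary~2.10 of~\cite{LT} turn any bound $\eps$ on the probability of a uniform single-block deviation of size $\delta$ into the following statement. If $\Delta=\frac12-\frac{n_o}K-\eps>0$, then for every integer $1<q\le\frac27K\Delta$,
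\[
\P^*\bigl(\|\hat f_{\rm MoM}-f\|_\infty>\delta+C_0Lh^\beta\bigr)
\le4\Bigl(1+\frac{2\Delta K}{7(K+q)}\Bigr)^{-\Delta K/(7q)}+\frac{28}\Delta\alpha(qB).
\]
By Corollary~\ref{cor:kernel}(i), for $\delta,h\le1$ one may take $\eps=Ch^{-d}(Bh^d\delta^2)^{-a}$. With $h=\delta^{1/\beta}$ and $n_o\le\kappa K$, the deviation bound of~\cite{LT} thus holds once $B$ is a large multiple of $\delta^{-2-(1+1/a)d/\beta}$. By Corollary~\ref{cor:dens}(ii), no estimator can work with blocks of smaller order when a fixed fraction of them is corrupted.
\end{remark}

\subsection{A single bandwidth is not enough}

One bandwidth suffices for $s=\infty$, as we have just seen. It also suffices for $s<2a$. Indeed, by Corollary~\ref{cor:kernel}(i), the set where the stochastic error exceeds $y\le1$ has expected volume $\lesssim(nh^dy^2)^{-a}$. Integrating against $y^{s-1}\,dy$ shows that the kernel estimator, truncated to $[0,L]$, has $L^s$ risk $\lesssim h^\beta+(nh^d)^{-1/2}$. The range in between is different.

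\begin{proposition}\label{prop:single}
Let $a>1$ and $2a<s<\infty$, fix $K\ge1$, and let the data be uncorrupted. There is $c>0$ such that for every $n=KB$ and every deterministic $h\in(0,1]$, some admissible sequence satisfies
\[
\E\|\hat f_{\rm MoM}-f\|_s\ge c\,n^{-\vartheta},\qquad
\vartheta=\max\Bigl\{\frac\beta{2\beta+d+d/a-2d/s},\ \frac\beta{\beta s/a+d}\Bigr\}.
\]
The exponent $\vartheta$ is strictly smaller than the exponent of $1/n$ in $\psi_s(n)$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the supremum of the risk over admissible sequences. Take $f_*$ and $c_1$ from the proof of Theorem~\ref{thm:dens}. We use two sequences.

\emph{The first sequence} is i.i.d.\ with density
\[
f(x)=f_*(x)+\eta h^\beta\,\Theta(x)\sin\bigl(\omega(x_1-\tfrac12)/h\bigr).
\]
Here $\Theta$ is smooth, symmetric about $x_1=\frac12$, supported in $[-2,3]^d$, and equal to $1$ on $[-1,2]^d$. The constant $\omega\ge2\pi$ is chosen so that $|\int\Ker(u)e^{i\omega u_1}du|\le\frac12$. For small $\eta$, the sequence is admissible and $c_1/2\le f\le2c_1$ on $[-2,3]^d$. On $D$, the bias $\Ker_h*f-f$ is a sinusoid with amplitude at least $\eta h^\beta/2$ and period at most $1$. So its norm is $\gtrsim h^\beta$. For this sequence put $q=1$ and $D'=D$.

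\emph{The second sequence} has density $f=f_*$ and depends on a parameter $w\in[h^d,1]$. Let $D'$ and $G$ be the cubes concentric with $D$ with sides $w^{1/d}$ and $4w^{1/d}$. Put $q=\lceil w^{-1/a}\rceil$. Cut every block into groups of $q$ consecutive times, the last group possibly shorter, and make all groups independent. With probability $4^dc_1w$, a group repeats a single uniform point of $G$. Otherwise it consists of independent draws from $f_*$ conditioned on $G^c$. The coupling used in Lemma~\ref{lem:clock}(i), which here replaces a repeated point by independent draws outside $G$, gives $\alpha(k)\le4^dc_1w\ind_{\{k<q\}}\le Ak^{-a}$.

\emph{A pointwise bound.} For either sequence, let $x\in D'$ and $\Lambda=Bh^d/q$. The $K$ block estimates at $x$ are i.i.d. Each is a sum of $\lceil B/q\rceil$ independent terms of size $\lesssim1/\Lambda$, and each term vanishes with probability at least $1-h^d/2$. If $\Lambda\ge1$, the variance of the sum is $\asymp1/\Lambda$.

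By the Berry--Esseen theorem, there is a constant $\Lambda_0\ge1$ with the following property. For $\Lambda>\Lambda_0$, a block estimate lies at least one standard deviation from its mean, on either prescribed side, with probability at least $1/10$. For $\Lambda\le\Lambda_0$, it vanishes with probability at least $e^{-\Lambda_0-1}$. If the same event occurs in all $K$ blocks, it occurs for their median. Thus
\begin{equation}\label{eq:pw}
\E|\hat f_{\rm MoM}(x)-f(x)|\gtrsim
\begin{cases}\Lambda^{-1/2}+|\Ker_h*f(x)-f(x)|,&\Lambda>\Lambda_0,\\ 1,&\Lambda\le\Lambda_0.\end{cases}
\end{equation}
By Minkowski's inequality, the risk is at least the $L^s(D')$ norm of the left-hand side.

\emph{Conclusion.} If $Bh^d\le\Lambda_0$, the first sequence gives $\mathcal E\gtrsim1$. Otherwise it gives $\mathcal E\gtrsim h^\beta$, and the second gives
\[
\mathcal E\gtrsim w^{1/s}\min\bigl\{1,(nh^dw^{1/a})^{-1/2}\bigr\}.
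\]
Choose $w=\max\{h^d,(nh^d)^{-a}\}$. According to which entry is larger,
\[
\mathcal E\gtrsim h^\beta+\bigl(nh^{d+d/a-2d/s}\bigr)^{-1/2}
\qquad\text{or}\qquad
\mathcal E\gtrsim h^\beta+(nh^d)^{-a/s}.
\]
Minimizing each expression over $h$ yields $\mathcal E\gtrsim n^{-\vartheta}$.

Since $s>2a$, both entries in the definition of $\vartheta$ are smaller than $\beta/(2\beta+d)$. This proves the last claim for $s\le s_*$. If $s>s_*$, then $\beta s/a+d>2\beta+2d$, so $\vartheta$ is the first entry. That entry is below $1/2$. Adding $d/s$ to its numerator and $2d/s$ to its denominator therefore increases it, and gives the exponent in $\psi_s(n)$.
\end{proof}

\section*{Declaration of AI use}

This paper was written by Claude (Anthropic). The proofs have not been checked by a proof assistant.

\begin{thebibliography}{99}

\bibitem{Bosq} D.~Bosq, \emph{Nonparametric Statistics for Stochastic Processes}, 2nd ed., Springer, 1998.

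\bibitem{DKMW} J.~Dedecker, M.~Kroll, F.~Merlev\`ede and M.~Wendler, \emph{The empirical process of strongly mixing data}, arXiv:2612.26461, 2026.

\bibitem{DM} J.~Dedecker and F.~Merlev\`ede, \emph{Density estimation for $\tilde\beta$-dependent sequences}, Electron. J. Stat., 11 (2017), pp.~981--1021.

\bibitem{DJKP} D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard, \emph{Density estimation by wavelet thresholding}, Ann. Statist., 24 (1996), pp.~508--539.

\bibitem{DMR} P.~Doukhan, P.~Massart and E.~Rio, \emph{The functional central limit theorem for strongly mixing processes}, Ann. Inst. H. Poincar\'e Probab. Statist., 30 (1994), pp.~63--82.

\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{Han} B.~E. Hansen, \emph{Uniform convergence rates for kernel estimation with dependent data}, Econometric Theory, 24 (2008), pp.~726--748.

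\bibitem{HLM} P.~Humbert, B.~Le~Bars and L.~Minvielle, \emph{Robust kernel density estimation with median-of-means principle}, in Proceedings of the 39th International Conference on Machine Learning, 2022.

\bibitem{Kha} R.~Z. Khas'minskii, \emph{A lower bound on the risks of non-parametric estimates of densities in the uniform metric}, Theory Probab. Appl., 23 (1978), pp.~794--798.

\bibitem{LMS} O.~V. Lepski, E.~Mammen and V.~G. Spokoiny, \emph{Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors}, Ann. Statist., 25 (1997), pp.~929--947.

\bibitem{LT} A.~Lovas and M.~Tukora, \emph{Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means}, arXiv:2610.15974, 2026.

\bibitem{QV} M.~Qiao and G.~Valiant, \emph{Learning discrete distributions from untrusted batches}, in 9th Innovations in Theoretical Computer Science Conference, 2018.

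\bibitem{Rio} E.~Rio, \emph{Asymptotic Theory of Weakly Dependent Random Processes}, Springer, 2017.

\bibitem{Ros1} M.~Rosenblatt, \emph{Remarks on some nonparametric estimates of a density function}, Ann. Math. Statist., 27 (1956), pp.~832--837.

\bibitem{Ros2} M.~Rosenblatt, \emph{A central limit theorem and a strong mixing condition}, Proc. Natl. Acad. Sci. USA, 42 (1956), pp.~43--47.

\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{Vie} G.~Viennet, \emph{Inequalities for absolutely regular sequences: application to density estimation}, Probab. Theory Related Fields, 107 (1997), pp.~467--492.

\end{thebibliography}

\end{document}
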